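\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Converse Representer Theorems and Compressed Sensing of
Nonnegative Spikes without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The representer theorem for linear programs over nonnegative measures says
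that $m$ measurements yield solutions with at most $m$ atoms. We prove a
converse for random measurements, with no separation between the atoms. Fix a
compact set in $\R^d$ with nonempty interior, and let $k$ be large. If the
sensors are independent Gaussian fields with Gaussian covariance, then
$(2^{d+1}+d+\eps)k$ of them recover, with high probability, all nonnegative
measures with $k$ atoms. With $(2^d-\eps)k$ of them, almost surely no smooth
linear cost recovers all these measures, although $2(d+1)k$ sensors already
distinguish them from one another. On sufficiently small domains, the threshold
is $(2^d+o(1))k$ for all independent smooth sensors that satisfy a
nondegeneracy condition, such as random Fourier features and random samples of
a Gaussian blur.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be compact, and let $\M_+(\Omega)$ be the cone of
finite nonnegative measures on $\Omega$. Continuous functions
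$\varphi_1,\dots,\varphi_m$, called \emph{sensors}, define the operator
$\Phi\nu=(\int\varphi_i\,d\nu)_{1\le i\le m}$. We study the problem
\begin{equation}\label{eq:P}
 \min_{\nu\in\M_+(\Omega)}\int\psi\,d\nu\quad\text{s.t.}\quad\Phi\nu=y,
 \tag{$\mathcal P$}
\end{equation}
where $\psi$ is a continuous \emph{cost}. The choice $\psi=1$ gives total
variation regularization, and $\psi=0$ keeps only the sign constraint. We write
$\Sigma_k$ for the set of measures in $\M_+(\Omega)$ supported by at most $k$
points.

\paragraph{Representer theorems and their converse}
Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss \cite{BCC} showed that
convex regularization with $m$ measurements produces combinations of about $m$
atoms. For \eqref{eq:P}, their principle gives the classical fact that the
extreme points of the solution set belong to $\Sigma_m$
\cite[Section 4.2.2]{BCC}. They also propose to design a regularizer as the
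convex hull of the atoms that one hopes to find.

To justify this design one needs the opposite implication. \emph{For which $k$
is every $\mu\in\Sigma_k$ the unique solution of \eqref{eq:P} with
$y=\Phi\mu$?} The representer theorem puts no restriction on the positions of
the atoms, so a converse should not put any either.

\paragraph{Recovery without separation}
On an interval, $2k+1$ sensors forming a Chebyshev system are enough
\cite{DT,DG,SRR}. This argument has no direct analogue for $d\ge2$. Tensor
products of Chebyshev systems use $(2k+1)^2$ samples in the plane \cite{EBT};
see \cite{KR} for higher dimensions and \cite{GHJV} for polynomial moments. The
smallest count that we know of in the literature for general $d$ comes from the
neighborly embeddings of Kalai and Wigderson \cite{KW}, in dimension
$2k(k-1)d$. The topological lower bounds for such embeddings \cite{Vas} are of
order $kd$. All these constructions use specially structured sensors.

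\paragraph{Random measurements}
On a grid of $n$ points, a matrix with independent Gaussian entries recovers
all nonnegative $k$-sparse vectors once $m$ is of order $k\log(n/k)$
\cite{DT2}. Off the grid, the available guarantees for random measurements
assume that the atoms are separated \cite{TBSR,PKP,GBKT}. Clusters of atoms are
studied in \cite{PP}, where their behavior is shown to depend on the geometry
of the cluster.

\paragraph{Squares of ideals}
In their discussion of Barvinok's bound, the authors of \cite{BCC} point out
that $r$ independent atoms of the semi-definite cone generate a face of
dimension $r(r+1)/2$. A similar squaring governs our problem. If
$\mu\in\Sigma_k$ and $\nu\ge0$, then $\nu-\mu$ is nonnegative on the square of
every polynomial that vanishes on the support of $\mu$. These polynomials form
an ideal of codimension at most $k$. The square of an ideal of codimension $k$
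has codimension at most $2^dk$, and this is nearly attained by the limits of
generic clusters.

\paragraph{Contributions}
We fix $d$ and let $k$ grow.
\begin{itemize}
\item[$\circ$] On any fixed compact set, $(2^{d+1}+d+\eps)k$ independent
Gaussian fields with Gaussian covariance recover all of $\Sigma_k$ with high
probability. There is no separation condition and no logarithmic factor. The
recovery is stable in the norm of the Gaussian kernel, with a constant
polynomial in $k$ (Theorem~\ref{thm:upper}).
\item[$\circ$] For independent smooth sensors that are nondegenerate at an
interior point, $(2^d-o(1))k$ measurements are necessary, whatever the smooth
cost $\psi$ (Theorem~\ref{thm:lower}). For the Gaussian fields above, $2(d+1)k$
measurements make $\Phi$ injective on $\Sigma_k$. Thus \eqref{eq:P} loses a
factor exponential in $d$ against exhaustive search.
\item[$\circ$] For the same class of nondegenerate sensors, $(2^d+o(1))k$
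measurements are sufficient on a small enough ball, whose radius depends on the
sensors (Theorem~\ref{thm:local}). The constant $2^d$ is therefore exact in
this regime.
\end{itemize}
On a fixed domain we do not determine the exact constant. It lies between $2^d$
and $2^{d+1}+d$.

\section{Notation and Preliminaries}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm and $B_R$ for the closed ball of
radius $R$ centered at $0$. For a multi-index $\alpha\in\N^d$, $|\alpha|$ is
the sum of its entries. Smooth means $C^\infty$.

\paragraph{Determination}
We say that $\Phi$ \emph{determines $\Sigma_k$ on $\Omega$} if the conditions
$\mu\in\Sigma_k$, $\nu\in\M_+(\Omega)$ and $\Phi\nu=\Phi\mu$ imply $\nu=\mu$.
In that case, each $\mu\in\Sigma_k$ is the unique solution of \eqref{eq:P} with
$y=\Phi\mu$, for every cost.

\paragraph{Gaussian sensors}
A \emph{Gaussian sensor} is a centered Gaussian field on $\R^d$ with covariance
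$e^{-|x-x'|^2/2}$. It can be realized as
\begin{equation}\label{eq:sensor}
 \varphi(x)=e^{-|x|^2/2}\sum_{\alpha\in\N^d}g_\alpha
 \frac{x^\alpha}{\sqrt{\alpha!}},
\end{equation}
with independent standard normal variables $g_\alpha$. Such a sensor blurs the
measure with a Gaussian and correlates the result with a white noise. Other
widths of the blur are obtained by rescaling $\Omega$. For a signed measure
$\sigma$ we set
\[
 \|\sigma\|_G^2=\iint e^{-|x-x'|^2/2}\,d\sigma(x)\,d\sigma(x').
\]
This norm is proportional to the $L^2$ norm of $e^{-|\cdot|^2}*\sigma$.

\paragraph{Nondegenerate sensors}
A \emph{point functional} at $x_0$ is a finite sum
$D(\varphi)=\sum_\alpha c_\alpha\partial^\alpha\varphi(x_0)$ with real
coefficients. A random smooth function $\varphi$ is \emph{nondegenerate at
$x_0$} if $\PP(D(\varphi)=0)=0$ for each nonzero point functional $D$ at $x_0$.
Gaussian sensors are nondegenerate everywhere; see
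Proposition~\ref{prop:examples}. The \emph{$j$-jet} of a function at a point is
its Taylor polynomial of order $j$.

\paragraph{Fock space}
We use the Bargmann--Fock space \cite{Bar} in the form $F=\ell^2(\N^d)$, with
real scalars, norm $\|\cdot\|$ and canonical basis $(b_\gamma)$. We set
\[
 \|u\|_j^2=\sum_\alpha(1+|\alpha|)^ju_\alpha^2,\qquad
 F_j=\{u:\|u\|_j<\infty\}.
\]
For $x\in\R^d$, the vector $e_x=(x^\alpha/\sqrt{\alpha!})_\alpha$ belongs to
every $F_j$, and $\langle e_x,e_{x'}\rangle=e^{x\cdot x'}$. Vectors $e_x$ with
distinct $x$ are linearly independent. Let
$(a_iu)_\alpha=\sqrt{\alpha_i+1}\,u_{\alpha+1_i}$, where $1_i$ is the $i$-th
unit multi-index. Then
\begin{equation}\label{eq:ccr}
 a_ie_x=x_ie_x,\qquad \|a_i^*u\|^2=\|a_iu\|^2+\|u\|^2 .
\end{equation}
For a word $w\in W_j=\{1,\dots,d\}^j$, put $a_w=a_{w_1}\cdots a_{w_j}$ and
$x_w=x_{w_1}\cdots x_{w_j}$. Induction on $j$ gives
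\begin{equation}\label{eq:words}
 \sum_{w\in W_j}\|a_wu\|^2=\sum_\alpha u_\alpha^2\prod_{l=0}^{j-1}(|\alpha|-l),
 \qquad
 \sum_{w\in W_j}\|a_w^*u\|^2=\sum_\alpha u_\alpha^2\prod_{l=0}^{j-1}(|\alpha|+d+l).
\end{equation}
Hence $\|u\|_j^2$ is comparable both to $\|u\|^2+\sum_w\|a_wu\|^2$ and to
$\sum_w\|a_w^*u\|^2$, with constants that depend on $d$ and $j$.

\paragraph{Hankel operators}
To $f\in F$ we associate the symmetric operator on $F$ with matrix
\[
 (H_f)_{\alpha\beta}=2^{-|\alpha+\beta|/2}
 \binom{\alpha+\beta}{\alpha}^{1/2}f_{\alpha+\beta}.
\]
The identities $\sum_{\alpha\le\gamma}\binom\gamma\alpha=2^{|\gamma|}$ and
$\sum_\alpha2^{-|\alpha+\beta|}\binom{\alpha+\beta}\alpha=2^d$ give
\begin{equation}\label{eq:hankel}
 \|H_f\|_\HS=\|f\|,\qquad \sum_\gamma\|H_{b_\gamma}u\|^2=2^d\|u\|^2 ,
\end{equation}
where $\HS$ denotes the Hilbert--Schmidt norm. For a compactly supported signed
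measure $\sigma$, put $f_\sigma=\int e_x\,d\sigma(x)$. This vector vanishes
only if $\sigma=0$. With $v_x=e_{x/\sqrt2}$, we have for $w\in W_j$
\begin{equation}\label{eq:Hw}
 H_{f_\sigma}=\int v_x\otimes v_x\,d\sigma,\qquad
 a_wH_{f_\sigma}=2^{-j/2}\int x_w\,v_x\otimes v_x\,d\sigma
 =2^{-j/2}H_{a_wf_\sigma}.
\end{equation}
Finally, if $H$ is symmetric and $\Pi$ is an orthogonal projection, splitting
$H$ into four blocks shows that
\begin{equation}\label{eq:blocks}
 \|H\|_\HS^2\le\|\Pi H\Pi\|_\HS^2+2\|(1-\Pi)H\|_\HS^2 .
\end{equation}

\section{Converse representer theorems}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{thm:upper}
Let $\Omega\subset\R^d$ be compact and let $0<\eps\le1$. There are constants
$\kappa=\kappa(d,\eps)$, $C=C(d)$ and $k_0=k_0(d,\eps,\Omega)$ with the
following property. Let $k\ge k_0$, and let $\varphi_1,\dots,\varphi_m$ be
independent Gaussian sensors.
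\begin{itemize}
\item[(i)] If $m\ge(2^{d+1}+d+\eps)k$, then with probability at least
$1-k^{-k}$,
\[
 |\Phi(\nu-\mu)|\ge k^{-\kappa}\|\nu-\mu\|_G
 \qquad\text{for all }\mu\in\Sigma_k,\ \nu\in\M_+(\Omega).
\]
In particular, $\Phi$ determines $\Sigma_k$ on $\Omega$.
\item[(ii)] If $m\ge Ck\log k$, then with probability at least $1-e^{-m/400}$,
all such $\mu$ and $\nu$ satisfy
\[
 \tfrac12\|\nu-\mu\|_G\le m^{-1/2}|\Phi(\nu-\mu)|\le\tfrac32\|\nu-\mu\|_G .
\]
\end{itemize}
\end{theorem}

The proof occupies Sections~\ref{sec:fixed} to~\ref{sec:random}. It shows that
the normalized differences $\nu-\mu$ lie very close to a controlled number of
subspaces of dimension about $2^{d+1}k$.

\begin{remark}[Grids]
Restricting the sensors to $n$ points of $\Omega$ gives an $m\times n$ Gaussian
matrix with correlated columns. By (i), it recovers all nonnegative $k$-sparse
vectors with $m$ independent of $n$.
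\end{remark}

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Let $x_0$ be an interior point of $\Omega$, let $s\ge0$ be an integer and let
$k\ge\binom{s+d}d$. Assume that $\varphi_1,\dots,\varphi_m$ are smooth near
$x_0$ and that their $2s$-jets at $x_0$ are linearly independent. Then, for
every cost $\psi$ that is smooth near $x_0$, there are $\mu\in\Sigma_k$ and
$\nu\in\M_+(\Omega)$ such that
\[
 \nu\ne\mu,\qquad\Phi\nu=\Phi\mu,\qquad\int\psi\,d\nu=\int\psi\,d\mu .
\]
Both can be supported in any prescribed neighborhood of $x_0$.

In particular, there is $C=C(d)$ such that this conclusion holds almost surely
if the sensors are independent, nondegenerate at $x_0$, and
$m\le2^dk-Ck^{1-1/d}$.
\end{theorem}

The proof is given in Section~\ref{sec:lower}. The cost may be chosen after the
sensors have been drawn. Since $\mu$ and $\nu$ are both nonnegative, the
obstruction also applies to total variation minimization over signed measures.

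\begin{remark}[Comparison with injectivity]\label{rem:inj}
With $m\ge2(d+1)k$ independent Gaussian sensors, $\Phi$ is almost surely
injective on $\Sigma_k$. Indeed, for $n\le2k$, consider the smooth Gaussian
field $(x_1,\dots,x_n,c)\mapsto\Phi(\sum_jc_j\delta_{x_j})$, where the points
are distinct and $|c|=1$. Its values have nondegenerate laws on $\R^m$, and its
parameter manifold has dimension $n(d+1)-1<m$. Such a field almost surely has
no zero \cite[Proposition 6.11]{AW}. As $2^d>2(d+1)$ for $d\ge4$, there is then
for large $k$ a range of $m$ in which the data identify every element of
$\Sigma_k$ among the others, while \eqref{eq:P} does not recover them all.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:lower} concerns the worst configuration of atoms. It says
nothing about sensors designed to have dependent jets, or about regularizers
other than those of \eqref{eq:P}.
\end{remark}

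\subsection{The case of small domains}

When the field of view is small compared with the scale on which the sensors
vary, the lower bound is attained.

\begin{theorem}\label{thm:local}
Let $\varphi_1,\dots,\varphi_m$ be independent random smooth functions that are
nondegenerate at $0$. If $k\ge1$ and
\[
 m\ge2^d\bigl(k+(3^d+d)\,k^{d/(d+1)}\bigr),
\]
then almost surely there is $r>0$ such that $\Phi$ determines $\Sigma_k$ on
$B_r$.
\end{theorem}

The proof is given in Section~\ref{sec:local}. The radius depends on the
sensors but not on the measure. We obtain no estimate for it.

\section{Application to some popular models}

\subsection{The solutions of the moment problem}

Combining our results with the representer theorem describes the solutions of
\eqref{eq:P} from both sides.

\begin{corollary}
Assume that $\Omega$ has nonempty interior, that $\psi$ is smooth and that the
sensors are independent Gaussian sensors. Let $\mathcal U$ be the set of
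measures $\mu$ that are the unique solution of \eqref{eq:P} with $y=\Phi\mu$.
For $0<\eps\le1$, with probability tending to $1$ as $m\to\infty$,
\[
 \Sigma_{\lfloor m/(2^{d+1}+d+\eps)\rfloor}\subset\mathcal U\subset\Sigma_m
 \qquad\text{and}\qquad
 \Sigma_{\lceil m/(2^d-\eps)\rceil}\not\subset\mathcal U .
\]
\end{corollary}

\begin{proof}
A unique solution is an extreme point of the solution set, so
$\mathcal U\subset\Sigma_m$ by \cite[Section 4.2.2]{BCC}. The other two
statements follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\subsection{Nonnegative least squares}

\begin{corollary}
Let $y=\Phi\mu+z$ with $\mu\in\Sigma_k$ and $z\in\R^m$, and let $\hat\nu$
minimize $|\Phi\nu-y|$ over $\M_+(\Omega)$. Then
$\|\hat\nu-\mu\|_G\le2k^\kappa|z|$ on the event of Theorem~\ref{thm:upper}(i),
and $\|\hat\nu-\mu\|_G\le4|z|/\sqrt m$ on the event of
Theorem~\ref{thm:upper}(ii).
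\end{corollary}

\begin{proof}
Minimality gives $|\Phi\hat\nu-y|\le|z|$, hence $|\Phi(\hat\nu-\mu)|\le2|z|$.
\end{proof}

\subsection{Fourier features and sampled blurs}

\begin{proposition}\label{prop:examples}
The following random functions are nondegenerate at every point:
\begin{itemize}
\item[$\circ$] a Gaussian sensor;
\item[$\circ$] $\cos(\omega\cdot x+\theta)$, where $(\omega,\theta)$ has a
density on $\R^{d+1}$;
\item[$\circ$] $h(\xi-x)$, where $h\in L^2(\R^d)$ is real analytic and nonzero,
and $\xi$ has a density on $\R^d$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:sensor}, the $j$-jet at $0$ of a Gaussian sensor is an invertible
linear image of $(g_\alpha)_{|\alpha|\le j}$. Other points follow by
stationarity. Now write $D(\varphi)=p(\partial)\varphi(x_0)$ with $p\ne0$. In
the second case,
$D(\varphi)=\operatorname{Re}\bigl(p(i\omega)e^{i(\omega\cdot x_0+\theta)}\bigr)$,
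which is nonzero for almost every $(\omega,\theta)$. In the third case,
$D(\varphi)=(p(-\partial)h)(\xi-x_0)$. The function $p(-\partial)h$ is
analytic, and it is not identically zero because its Fourier transform is not.
Its zero set is therefore negligible.
\end{proof}

For each of these models, Theorems~\ref{thm:lower} and~\ref{thm:local} give the
threshold $(2^d+o(1))k$ on small domains. The third model covers the Gaussian
and Airy point spread functions.

\section{Conclusion}

For Gaussian sensors on a fixed domain, the representer theorem for
\eqref{eq:P} has a converse at a sparsity level proportional to $m$, with no
condition on the positions of the atoms. The proportion is of order $2^{-d}$,
whereas injectivity holds at a proportion of order $1/d$. Two questions remain
open here. The first is whether the exact constant on a fixed domain is $2^d$.
The second is whether $O(k)$ random Fourier features or blur samples suffice on
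a fixed domain.

\section{Proofs of Section~\ref{sec:main}}

\subsection{Estimates for a fixed support}\label{sec:fixed}

Let $X=(x^1,\dots,x^k)$ be a tuple of distinct points of $B_R$. Define
\[
 \T_X=\{f_\sigma:\ \sigma\text{ a signed measure on }B_R,\
 \sigma\ge0\text{ outside }X\},\qquad \T=\bigcup_X\T_X .
\]
Let $Q$ be the orthogonal projection onto the span of
$v_{x^1},\dots,v_{x^k}$, and let $P=1-Q$. By \eqref{eq:ccr}, $\ran Q$ is
invariant under each $a_i$. The operator $Qa_w$ extends to the bounded operator
$(a_w^*Q)^*$.

The first lemma is a commutator trace computation, of a kind familiar in the
theory of hyponormal operators \cite{BS}. Its point is that the bounds do not
depend on the distances between the $x^l$.

\begin{lemma}\label{lem:trace}
For each $i$ we have $\|Qa_iP\|_\HS^2=k$, and $\|a_iq\|\le(R+k)\|q\|$ for all
$q\in\ran Q$.
\end{lemma}

\begin{proof}
Let $q_1,\dots,q_k$ be obtained from the $v_{x^l}$ by Gram--Schmidt
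orthonormalization. Summing \eqref{eq:ccr} over this basis gives
$\|a_i^*Q\|_\HS^2=\|a_iQ\|_\HS^2+k$. By invariance,
$\|a_iQ\|_\HS=\|Qa_iQ\|_\HS=\|Qa_i^*Q\|_\HS$. Subtracting, we get
$\|Pa_i^*Q\|_\HS^2=k$, which is the first claim.

In the basis $(q_l)$, the restriction of $a_i$ is upper triangular, with
diagonal entries $x^l_i/\sqrt2$. The first claim, applied to
$(x^1,\dots,x^{l-1})$, gives $\sum_{j<l}\langle q_j,a_iq_l\rangle^2\le l-1$.
The part above the diagonal thus has Hilbert--Schmidt norm at most $k$.
\end{proof}

The sign condition enters through the next lemma.

\begin{lemma}\label{lem:pos}
For $f\in\T_X$ and $j\ge1$,
\begin{equation}\label{eq:pos}
 \sum_{w\in W_j}\|Pa_wH_fP\|_\HS^2\le R^{2j}\|f\|^2 .
\end{equation}
Moreover, there is $C=C(d,R,j)$ such that
\begin{equation}\label{eq:moments}
 \|u\|_j\le Ck^j\|u\|\qquad\text{for all }u\in\ran Q\cup\T_X .
\end{equation}
\end{lemma}

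\begin{proof}
Write $f=f_\sigma$, and let $\sigma'\ge0$ be the restriction of $\sigma$ to the
complement of $X$. We have $Pv_x=0$ for $x$ in $X$. By \eqref{eq:Hw}, the left
side of \eqref{eq:pos} therefore equals
\[
 \iint\Bigl(\frac{x\cdot x'}2\Bigr)^j\langle Pv_x,Pv_{x'}\rangle^2\,
 d\sigma'(x)\,d\sigma'(x')
 \le R^{2j}\|PH_fP\|_\HS^2\le R^{2j}\|f\|^2 .
\]

For $u\in\ran Q$, inequality \eqref{eq:moments} follows from
Lemma~\ref{lem:trace} and \eqref{eq:words}. By \eqref{eq:words} again, it
implies $\|Qa_w\|_\op=\|a_w^*Q\|_\op\le Ck^j$ for $w\in W_j$. For $f\in\T_X$,
the operator $a_wH_f$ is symmetric by \eqref{eq:Hw}. So \eqref{eq:blocks} and
\eqref{eq:pos} give
\[
 2^{-j}\sum_w\|a_wf\|^2=\sum_w\|a_wH_f\|_\HS^2
 \le R^{2j}\|f\|^2+2\sum_w\|Qa_w\|_\op^2\|f\|^2 .
\]
This proves \eqref{eq:moments} for $f$.
\end{proof}

Fix an integer $L\ge1$, and set
\[
 \Lambda=k^{1/(d+1)},\qquad\eta=\Lambda^{-L/2},\qquad
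 k_L=k+Ld^{L-1}(3^d+d)\,k^{d/(d+1)} .
\]
Let $A_0$ be the diagonal operator with entries
$\prod_{l=0}^{L-1}(|\alpha|-l)$. Put
\[
 K=\sum_{w\in W_L}a_w^*Qa_w,\qquad A=A_0-K .
\]
Since $K$ is bounded and symmetric, $A$ is self-adjoint. By \eqref{eq:words},
its quadratic form is $\sum_{w\in W_L}\|Pa_wu\|^2$, with domain $F_L$. Thus
$A\ge0$ and $\ran Q\subset\ker A$. Let $\Pi_X$ be the spectral projection of
$A$ for $[\Lambda^L,\infty)$, and let
\[
 M_X=A(\Lambda^L+A)^{-1}.
\]

\begin{lemma}\label{lem:small}
The projection $1-\Pi_X$ has rank at most $k_L$. Moreover,
\begin{align}
 \|\Pi_XH_f\Pi_X\|_\HS&\le4\|M_XH_fM_X\|_\HS&&\text{for all }f\in F,
 \label{eq:PiM}\\
 \|M_XH_fM_X\|_\HS&\le R^L\eta\,\|f\|&&\text{for all }f\in\T_X.
 \label{eq:MHM}
\end{align}
\end{lemma}

\begin{proof}
Let $u\in F_1$. By invariance, $Pa_iu=Pa_iPu$, so that
\[
 \sum_i\|Pa_iu\|^2=\sum_\alpha|\alpha|\,(Pu)_\alpha^2-\sum_i\|Qa_iPu\|^2 .
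\]
The first term on the right is at least $2\Lambda\|Pu\|^2$ if $(Pu)_\alpha=0$
whenever $|\alpha|<2\Lambda$. These are at most $3^d\Lambda^d$ linear
conditions. By Lemma~\ref{lem:trace}, the subtracted term is a nonnegative
quadratic form of trace $dk$. It is at most $\Lambda\|Pu\|^2$ if $Pu$ is
orthogonal to the eigenvectors with eigenvalue larger than $\Lambda$. These are
at most $dk/\Lambda=d\Lambda^d$ conditions. Hence there is a subspace $Y$ of
codimension at most $(3^d+d)\Lambda^d$ such that
\[
 \sum_i\|Pa_iu\|^2\ge\Lambda\|Pu\|^2\qquad\text{for }u\in Y\cap F_1 .
\]

Now let $u\in F_L$ satisfy $Qu=0$ and $a_wu\in Y$ for all words $w$ of length
$0,\dots,L-1$. These are at most $k_L$ conditions. Applying the last inequality
$L$ times gives $\sum_{w\in W_L}\|Pa_wu\|^2\ge\Lambda^L\|u\|^2$. No nonzero
vector of $\ran(1-\Pi_X)$ satisfies this inequality, so the rank of $1-\Pi_X$
is at most $k_L$.

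The function $t\mapsto t/(\Lambda^L+t)$ is at least $1/2$ on
$[\Lambda^L,\infty)$, which gives \eqref{eq:PiM}. On $[0,\infty)$, it is at
most $1$ and its square is at most $\Lambda^{-L}t$. Also $M_X=PM_X$, because
$\ran Q\subset\ker A$. Therefore
\[
 \|M_XH_fM_X\|_\HS^2\le\|M_XH_fP\|_\HS^2
 \le\Lambda^{-L}\sum_{w\in W_L}\|Pa_wH_fP\|_\HS^2 ,
\]
and \eqref{eq:MHM} follows from \eqref{eq:pos}.
\end{proof}

The following lemma is a quantitative substitute for the bound on the
codimension of the square of an ideal.

\begin{lemma}\label{lem:subspace}
Let $k\ge2$, and let $\Pi$ be an orthogonal projection such that $1-\Pi$ has
rank at most $p$. There is a subspace $E\subset F$ of dimension at most
$2^{d+1}pk/(k-1)$ such that
\[
 \dist(f,E)\le\sqrt k\,\|\Pi H_f\Pi\|_\HS\qquad\text{for all }f\in F.
\]
\end{lemma}

\begin{proof}
Define a symmetric operator $S$, with $0\le S\le1$, by
$\langle f,Sf\rangle=\|f\|^2-\|\Pi H_f\Pi\|_\HS^2$. By \eqref{eq:blocks} and
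\eqref{eq:hankel},
\[
 \operatorname{tr}S\le2\sum_\gamma\|H_{b_\gamma}(1-\Pi)\|_\HS^2\le2^{d+1}p .
\]
Let $E$ be spanned by the eigenvectors of $S$ with eigenvalue at least $1-1/k$.
Its dimension is as claimed, and
$\langle f,(1-S)f\rangle\ge\dist(f,E)^2/k$.
\end{proof}

\subsection{Uniformity in the support}\label{sec:cover}

In this section $d$, $R$ and $L$ are fixed, $k$ is large in terms of them, and
$c=16d+4$. It matters that $c$ does not depend on $L$. We write
$O(k^{-\infty})$ for a quantity that is $O(k^{-p})$ for every $p$, uniformly in
$X$. Let $\pi$ be the coordinate projection onto the indices
$|\alpha|\le k^3$. For $j\ge l$ we have
$\|(1-\pi)u\|_l\le k^{-3(j-l)/2}\|u\|_j$. Taking $j$ large in
\eqref{eq:moments}, we obtain for each fixed $l$
\begin{equation}\label{eq:tail}
 \|(1-\pi)u\|_l=O(k^{-\infty})\|u\|\qquad\text{for }u\in\ran Q\cup\T_X .
\end{equation}

We use Warren's bound \cite{War}, in the form of \cite[Corollary 2.1]{GJ}: if
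$J\ge N$, then $J$ real polynomials of degree at most $\ell$ in $N$ variables
realize at most $(8e\ell J/N)^N$ sign patterns in $\{-,0,+\}^J$.

\begin{lemma}\label{lem:classes}
For large $k$, the tuples $X$ can be divided into at most $(k^c/\eta)^{dk}$
classes, in such a way that $\|M_X-M_{X_0}\|_\op\le\eta$ whenever $X$ and $X_0$
are in the same class.
\end{lemma}

\begin{proof}
We first approximate $M_X$ by a rational function of $X$. Let $(q_l)$ be an
orthonormal basis of $\ran Q$. By \eqref{eq:tail}, the Gram matrix $\Gamma$ of
the vectors $\pi q_l$ is the identity up to $O(k^{-\infty})$. So the vectors
$\pi v_{x^l}$ are independent, and the orthogonal projection onto their span is
\[
 Q'=\sum_{j,l}(\Gamma^{-1})_{jl}\,\pi q_j\otimes\pi q_l .
\]
Define $K'$, $A'$ and $M_X'$ as before, with $Q'$ in place of $Q$. The form of
$A'$ is $\sum_w\|(1-Q')a_wu\|^2$, so $A'\ge0$. For $w\in W_L$, we have
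$\|a_w^*q_l\|\le Ck^L$ by \eqref{eq:moments}, and
$\|a_w^*(1-\pi)q_l\|=O(k^{-\infty})$ by \eqref{eq:tail}. Hence
$\|K-K'\|_\op=O(k^{-\infty})$. By the resolvent identity,
\[
 \|M_X-M_X'\|_\op\le\Lambda^{-L}\|K-K'\|_\op\le\eta/4
\]
for large $k$.

The matrix of $K'$ is supported by the indices $|\alpha|\le k^3+L$. Their
number $n$ is at most $k^{4d}$. Thus $M_X'$ is block diagonal, and only its
first $n\times n$ block depends on $X$. Let $V$ be the matrix with columns
$\pi v_{x^l}$. Then $Q'=V(V^\top V)^{-1}V^\top$, so the entries of $Q'$ are
polynomials in $X$ divided by $\det V^\top V>0$, all of degree at most $2k^4$.
Apply Cramer's rule to $M_X'=1-\Lambda^L(\Lambda^L+A')^{-1}$. The entries of
the block take the form $p_{\alpha\beta}(X)/p_0(X)$, where $p_0(X)>0$ and all
the polynomials have degree at most $2k^4n$. These entries lie in $[-1,1]$.

Let $\tau=\eta/(2n)$. We classify the tuples $X$ by the signs of the
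polynomials
\[
 p_{\alpha\beta}-l\tau p_0,\qquad l\in\mathbb Z,\quad|l|\le1/\tau+1 .
\]
There are at most $7n^3/\eta$ of them, in $dk$ variables. By Warren's bound,
the number of classes is at most $(112e\,k^{16d+3}/\eta)^{dk}$, which is at
most $(k^c/\eta)^{dk}$ for large $k$. Within a class, each entry varies by at
most $\tau$. So $M'_X$ varies by at most $n\tau=\eta/2$ in operator norm, and
$M_X$ by at most $\eta$.
\end{proof}

\begin{proposition}\label{prop:structure}
For large $k$, there is a family $\mathcal E$ of at most $(k^c/\eta)^{dk}$
subspaces of $\ran\pi$, each of dimension at most
\[
 N_k=2^{d+1}k_L\,\frac k{k-1}=(2^{d+1}+o(1))k,
\]
with the following property. For every unit vector $f\in\T$, there are
$E\in\mathcal E$ and $u\in E$ such that $\|f-u\|_{d+1}\le k^c\eta$.
\end{proposition}

\begin{proof}
Choose a tuple $X_0$ in each class of Lemma~\ref{lem:classes}. Let $E_0$ be the
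subspace that Lemma~\ref{lem:subspace} associates with $\Pi_{X_0}$, and let
$\mathcal E$ consist of the spaces $\pi E_0$. Let $f\in\T_X$ be a unit vector,
with $X$ in the class of $X_0$. By \eqref{eq:MHM},
\[
 \|M_{X_0}H_fM_{X_0}\|_\HS\le(R^L+2)\eta .
\]
By \eqref{eq:PiM} and Lemma~\ref{lem:subspace}, some $u_0\in E_0$ satisfies
$\|f-u_0\|\le4\sqrt k(R^L+2)\eta$. With \eqref{eq:tail}, we get for large $k$
\[
 \|f-\pi u_0\|_{d+1}\le(1+k^3)^{(d+1)/2}\|f-u_0\|+O(k^{-\infty})\le k^c\eta .
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:random}

Choose $R$ with $\Omega\subset B_R$. Realize the sensors by \eqref{eq:sensor},
with coefficients $g_{i\alpha}$, and put
$\mathbf Gu=(\sum_\alpha g_{i\alpha}u_\alpha)_{i\le m}$. For $\mu\in\Sigma_k$
and $\nu\in\M_+(\Omega)$, let $\sigma=e^{-|x|^2/2}(\nu-\mu)$. After completing
the support of $\mu$ to $k$ points, we have
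\[
 f_\sigma\in\T,\qquad\|f_\sigma\|=\|\nu-\mu\|_G,\qquad
 \mathbf Gf_\sigma=\Phi(\nu-\mu).
\]
It is thus enough to bound $|\mathbf Gf|$ for unit vectors $f\in\T$.

By the Cauchy--Schwarz inequality,
\[
 |\mathbf Gu|\le Z\|u\|_{d+1},\qquad\text{where}\quad
 Z^2=\sum_{i,\alpha}g_{i\alpha}^2(1+|\alpha|)^{-d-1}.
\]
We have $\sum_\alpha(1+|\alpha|)^{-d-1}\le2$, and
$\mathbb E\,e^{\lambda g^2/4}\le e^{\lambda/2}$ for $0\le\lambda\le1$ and $g$
standard normal. Hence
\begin{equation}\label{eq:Z}
 \PP(Z>t)\le e^{m-t^2/4}.
\end{equation}

\paragraph{Proof of (i)}
Adding sensors can only increase $|\mathbf Gf|$, so we may take
$m=\lceil(2^{d+1}+d+\eps)k\rceil$. Let $c'=cd+(c+2)(2^{d+1}+d+2)$. Choose $L$
with $\eps L/(4d+4)\ge c'+2$, and set $\kappa=L/(2d+2)$. Then
$\eta=k^{-\kappa}$, and $t=k^{c+1}\eta$ tends to $0$ as $k\to\infty$.

In the unit sphere of each $E\in\mathcal E$, fix a $k\eta$-net with at most
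$(3/(k\eta))^{N_k}\le\eta^{-N_k}$ points. Suppose that $Z\le k$, and that a
unit vector $f\in\T$ satisfies $|\mathbf Gf|\le t$. The vector $u$ of
Proposition~\ref{prop:structure} then satisfies $\|u\|\ge1/2$ and
$|\mathbf Gu|\le2t$. On $\ran\pi$, the norm of $\mathbf G$ is at most
$k(1+k^3)^{(d+1)/2}\le k^c$. So the net point $u'$ closest to $u/\|u\|$
satisfies $|\mathbf Gu'|\le5t$.

For a fixed unit vector $u'$, the vector $\mathbf Gu'$ is standard normal, so
$\PP(|\mathbf Gu'|\le5t)\le(5t)^m$. For large $k$ we have
$m-N_k-dk\ge\eps k/2$. The probability that some net point satisfies
$|\mathbf Gu'|\le5t$ is therefore at most
\[
 (k^c/\eta)^{dk}\,\eta^{-N_k}\,(5k^{c+1}\eta)^m
 \le k^{c'k}\eta^{\eps k/2}\le k^{-2k}.
\]
By \eqref{eq:Z}, the total probability of failure is at most
$k^{-2k}+e^{m-k^2/4}\le k^{-k}$ for large $k$. Outside this event, every unit
vector $f\in\T$ satisfies $|\mathbf Gf|>t\ge k^{-\kappa}$.

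\paragraph{Proof of (ii)}
Take $L=(2d+2)(c+2)$, so that $\eta=k^{-c-2}$ and
$\log|\mathcal E|\le(2c+2)dk\log k$. The singular values of an $m\times n$
standard Gaussian matrix, $n\le m$, lie within $\sqrt n+t$ of $\sqrt m$, except
with probability $2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Apply this to
$\mathbf G$ on each $E\in\mathcal E$ with $t=\sqrt m/10$, and apply
\eqref{eq:Z} with $t=k\sqrt m$. If $m\ge C(d)k\log k$ and $k$ is large, then
with probability at least $1-e^{-m/400}$,
\[
 Z\le k\sqrt m,\qquad
 0.8\|u\|\le m^{-1/2}|\mathbf Gu|\le1.2\|u\|
 \quad\text{for all }u\in\bigcup_{E\in\mathcal E}E .
\]
For $f$ and $u$ as in Proposition~\ref{prop:structure}, we have
$\|f-u\|\le k^{-2}$ and $|\mathbf G(f-u)|\le\sqrt m/k$. Hence
$1/2\le m^{-1/2}|\mathbf Gf|\le3/2$ for large $k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\paragraph{A cubature formula}
We recall the Gaussian cubature of Berens, Schmid and Xu \cite{BSX}. Let
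$\mathbf s:\R^d\to\R^d$ be the map of elementary symmetric polynomials, and let
$\Delta(t)=\prod_{i<j}(t_i-t_j)$. Let $\lambda$ be the image under $\mathbf s$
of the measure $\Delta(t)^2dt$ on $[-1,1]^d$. It has compact support and no
atoms. Since the elementary symmetric polynomials are algebraically
independent, $\int p^2d\lambda>0$ for every nonzero polynomial $p$.

If $\deg p\le2s+1$, then $p(\mathbf s(t))\Delta(t)^2$ has degree at most
$2(s+d)-1$ in each variable. It is thus integrated exactly by the product of
$d$ Gauss--Legendre rules with $s+d$ nodes. Tuples with a repeated node
contribute nothing, and permuted tuples have the same image under $\mathbf s$.
We obtain a nonnegative measure $\mu_0$, with at most $\binom{s+d}d\le k$
atoms, such that
\begin{equation}\label{eq:cub}
 \int p\,d\mu_0=\int p\,d\lambda\qquad\text{whenever }\deg p\le2s+1 .
\end{equation}

\paragraph{Including the cost}
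Take a small open ball around $x_0$, contained in $\Omega$, on which all the
functions are smooth and the $2s$-jets of the sensors stay independent. Suppose
that the $(2s+1)$-jets of $\varphi_1,\dots,\varphi_m,\psi$ are dependent at
every point of this ball. Then
\[
 \partial^\alpha\psi=\sum_ic_i\,\partial^\alpha\varphi_i
 \qquad\text{for }|\alpha|\le2s+1,
\]
with uniquely determined smooth functions $c_i$. Differentiating the identities
with $|\alpha|\le2s$ gives
$\sum_i(\partial_jc_i)\,\partial^\alpha\varphi_i=0$. Hence the $c_i$ are
constant, and $\psi$ is a combination of the sensors on the ball. In this case
we discard $\psi$. Otherwise we add $\psi$ to the sensors. In both cases we
obtain a family whose $(2s+1)$-jets are independent at some point of the ball,
which we take as the origin.

\paragraph{Rescaling}
Add polynomials to the family until its jets form a basis of the polynomials of
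degree at most $2s+1$. The span of the family then has a basis
$\theta_\alpha=x^\alpha+O(|x|^{2s+2})$, $|\alpha|\le2s+1$. As $r\to0$, the
functions $\theta_\alpha^r(x)=r^{-|\alpha|}\theta_\alpha(rx)$ converge to
$x^\alpha$ uniformly on compact sets. Consider the square linear system
\[
 \int\theta_\alpha^r\,h\,d\lambda=\int\theta_\alpha^r\,d(\mu_0-\lambda),
 \qquad|\alpha|\le2s+1,
\]
for a polynomial $h$ of degree at most $2s+1$. Its matrix tends to the
invertible Gram matrix of the monomials in $L^2(\lambda)$. Its right side tends
to $0$ by \eqref{eq:cub}. For small $r$, it therefore has a solution with
$1+h>0$ on the support of $\lambda$. The images $\mu$ and $\nu$ of $\mu_0$ and
$(1+h)\lambda$ under $x\mapsto rx$ have the required properties. They differ
because $\nu$ is nonzero and has no atoms.

\paragraph{Random sensors}
Let $s$ be the largest integer with $\binom{s+d}d\le k$. Since
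$\binom{s+d}d=s^d/d!+O(s^{d-1})$, we have
$\binom{2s+d}d\ge2^dk-C(d)k^{1-1/d}$. If $i\le m\le\binom{2s+d}d$, then the
$2s$-jets of $\varphi_1,\dots,\varphi_{i-1}$ are annihilated by some nonzero
point functional of order at most $2s$. By independence and nondegeneracy, the
jet of $\varphi_i$ almost surely is not. So the $m$ jets are almost surely
independent. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:local}

Let $n=2kd$, and let $k_1=k+(3^d+d)k^{d/(d+1)}$ be the value of $k_L$ for
$L=1$. Let $\V$ be the set of point functionals $D$ at $0$, of order at most
$n$, such that the bilinear form $(p,q)\mapsto D(pq)$ on $\R[x]$ has rank at
most $2k_1$. It is a real algebraic cone.

The first lemma rests on the fact that such forms have nearly balanced
signature, a phenomenon known from the work of Eisenbud and Levine \cite{EL}.
Here we obtain what we need from Lemma~\ref{lem:small}.

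\begin{lemma}\label{lem:limit}
Let the sensors be smooth near $0$. If there is no $r>0$ such that $\Phi$
determines $\Sigma_k$ on $B_r$, then some nonzero $D\in\V$ satisfies
$D(\varphi_i)=0$ for all $i$.
\end{lemma}

\begin{proof}
Let $r\le1$, and let $\sigma$ be a signed measure on $B_r$ that is nonnegative
outside $X=(x^1,\dots,x^k)$. We claim that every smooth $\varphi$ satisfies
\begin{equation}\label{eq:order}
 \Bigl|\int\varphi\,d\sigma\Bigr|
 \le C(k,d)\,\|\varphi\|_{C^n([-r,r]^d)}\,\|f_\sigma\| .
\end{equation}
Let $p_i(x)=\prod_l(x_i-x_i^l)$. Let $\mathcal I_i$ be Hermite interpolation
in the variable $x_i$ at the $2k$ roots of $p_i^2$, counted with multiplicity.
Then
\[
 \varphi=\mathcal I_1\cdots\mathcal I_d\varphi
 +\sum_i(1-\mathcal I_i)\mathcal I_1\cdots\mathcal I_{i-1}\varphi .
\]
By Newton's formula, the first term is a polynomial of degree at most $n$ whose
coefficients are bounded by $C\|\varphi\|_{C^n}$. The $i$-th remainder is
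bounded in absolute value by $C\|\varphi\|_{C^n}p_i^2$. It vanishes on $X$, so
its integral is bounded by $C\|\varphi\|_{C^n}\int p_i^2\,d\sigma$. Since
$|\int x^\alpha d\sigma|\le\sqrt{\alpha!}\,\|f_\sigma\|$, this proves
\eqref{eq:order}.

By assumption, there are radii $r_j\to0$ and such measures $\sigma_j$ on
$B_{r_j}$, with $\Phi\sigma_j=0$ and $\|f_{\sigma_j}\|=1$. By
\eqref{eq:moments}, the vectors $f_{\sigma_j}$ are bounded in $F_1$, which
embeds compactly in $F$. We may assume that they converge to a unit vector $f$.
Inequality \eqref{eq:order} with $\varphi=x^\alpha$ shows that $f_\alpha=0$ for
$|\alpha|>n$. Hence $D(x^\alpha)=\sqrt{\alpha!}\,f_\alpha$ defines a nonzero
point functional of order at most $n$. Applying \eqref{eq:order} to the
difference between $\varphi_i$ and its $n$-jet, we get
$D(\varphi_i)=\lim_j\int\varphi_i\,d\sigma_j=0$.

Finally, use Lemma~\ref{lem:small} with $L=1$ and $R=r_j$. It gives projections
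$\Pi_j$ such that $\|\Pi_jH_{f_{\sigma_j}}\Pi_j\|_\HS\le4r_j$, while
$H_{f_{\sigma_j}}-\Pi_jH_{f_{\sigma_j}}\Pi_j$ has rank at most $2k_1$. So $H_f$
has rank at most $2k_1$. Up to a scaling of its rows and columns, $H_f$ is the
matrix $(D(x^{\alpha+\beta}))_{\alpha,\beta}$. Thus $D\in\V$.
\end{proof}

Tangent spaces to rank conditions of this type are classically described by
squares of ideals \cite{IK}. We gain a factor of $2$ by imposing several rank
conditions at once. For $d=2$, the resulting bound also follows from
Brian\c con's theorem on punctual Hilbert schemes \cite{Bri}.

\begin{lemma}\label{lem:dim}
The cone $\V$ has dimension at most $2^dk_1$.
\end{lemma}

\begin{proof}
For $D\in\V$ and $j\ge0$, let $I_j$ be the kernel of the form
$(p,q)\mapsto D(x_1^jpq)$, and let $\rho_j=\codim I_j$ be its rank. Each $I_j$
is an ideal, $I_{j+1}=\{p:x_1p\in I_j\}$, and $I_j=\R[x]$ for $j>n$.

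Partition $\V$ into finitely many smooth semialgebraic manifolds on each of
which all the $\rho_j$ are constant \cite[Chapter 9]{BCR}. Let $\dot D$ be
tangent to one of them at $D$. Along a smooth curve of forms of constant rank,
each vector of the kernel extends to a smooth curve of kernel vectors.
Differentiating shows that $\dot D(x_1^jpq)=0$ for $p,q\in I_j$. So $\dot D$
vanishes on the ideal
\[
 I=\sum_{j\ge0}x_1^jI_j^2,
\]
and it suffices to bound the codimension of $I$.

Let $J_j\subset\R[x_2,\dots,x_d]$ be the image of $I_j$ under the substitution
$x_1=0$. Multiplication by $x_1$ identifies $\R[x]/I_{j+1}$ with
$(I_j+x_1\R[x])/I_j$. Hence $\codim J_j=\rho_j-\rho_{j+1}$. Fix a monomial
order. If $x^{\lfloor\beta/2\rfloor}$ is the leading monomial of an element of
$J_j$, then $x^\beta$ is the leading monomial of an element of $J_j^2$. The map
$\beta\mapsto\lfloor\beta/2\rfloor$ on $\N^{d-1}$ is $2^{d-1}$-to-one, so
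\[
 \codim J_j^2\le2^{d-1}(\rho_j-\rho_{j+1}).
\]
The image of $I\cap x_1^j\R[x]$ in
$x_1^j\R[x]/x_1^{j+1}\R[x]\simeq\R[x_2,\dots,x_d]$ contains $J_j^2$, and $I$
contains $x_1^{n+1}\R[x]$. Summing over $j$, we obtain
\[
 \codim I\le\sum_{j=0}^n\codim J_j^2\le2^{d-1}\rho_0\le2^dk_1 .\qedhere
\]
\end{proof}

To conclude, let $\V_i=\{D\in\V:D(\varphi_1)=\dots=D(\varphi_i)=0\}$. Condition
on $\varphi_1,\dots,\varphi_i$, and choose a nonzero point in each irreducible
component of $\V_i$ of positive dimension. Almost surely, none of these
finitely many functionals vanishes on $\varphi_{i+1}$. A proper algebraic
subset of an irreducible real algebraic set has smaller dimension
\cite[Section 2.8]{BCR}. So the dimension drops at each step until it reaches
$0$. Since $m\ge2^dk_1$, the cone $\V_m$ is almost surely $\{0\}$.
Lemma~\ref{lem:limit} then gives the theorem. \qed

\begin{thebibliography}{99}

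\bibitem{AW} J.-M. Aza\"is and M. Wschebor.
\emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{Bar} V. Bargmann.
On a Hilbert space of analytic functions and an associated integral transform,
Part I. \emph{Comm. Pure Appl. Math.}, 14:187--214, 1961.

\bibitem{BSX} H. Berens, H. J. Schmid, and Y. Xu.
Multivariate Gaussian cubature formulae. \emph{Arch. Math.}, 64:26--32, 1995.

\bibitem{BS} C. A. Berger and B. I. Shaw.
Selfcommutators of multicyclic hyponormal operators are always trace class.
\emph{Bull. Amer. Math. Soc.}, 79:1193--1199, 1973.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BCC} C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay,
and P. Weiss. On representer theorems and convex regularization.
\emph{SIAM J. Optim.}, 29(2):1260--1281, 2019. arXiv:1806.09810.

\bibitem{Bri} J. Brian\c con.
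Description de $\mathrm{Hilb}^n\,\mathbb C\{x,y\}$.
\emph{Invent. Math.}, 41:45--89, 1977.

\bibitem{DS} K. R. Davidson and S. J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, vol. I, pages 317--366.
North-Holland, 2001.

\bibitem{DG} Y. De Castro and F. Gamboa.
Exact reconstruction using Beurling minimal extrapolation.
\emph{J. Math. Anal. Appl.}, 395(1):336--354, 2012.

\bibitem{DT} D. L. Donoho and J. Tanner.
Sparse nonnegative solution of underdetermined linear equations by linear
programming. \emph{Proc. Natl. Acad. Sci. USA}, 102(27):9446--9451, 2005.

\bibitem{DT2} D. L. Donoho and J. Tanner.
Counting faces of randomly projected polytopes when the projection radically
lowers dimension. \emph{J. Amer. Math. Soc.}, 22(1):1--53, 2009.

\bibitem{EBT} A. Eftekhari, T. Bendory, and G. Tang.
Stable super-resolution of images: theoretical study.
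\emph{Inf. Inference}, 10(1):161--193, 2021.

\bibitem{EL} D. Eisenbud and H. I. Levine.
An algebraic formula for the degree of a $C^\infty$ map germ.
\emph{Ann. of Math.}, 106:19--44, 1977.

\bibitem{GHJV} H. Garc\'ia, C. Hern\'andez, M. Junca, and M. Velasco.
Approximate super-resolution of positive measures in all dimensions.
arXiv:1809.05994, 2018.

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum.
Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by
real numbers. \emph{Machine Learning}, 18:131--148, 1995.

\bibitem{GBKT} R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin.
Statistical learning guarantees for compressive clustering and compressive
mixture modeling. \emph{Math. Stat. Learn.}, 3(2):165--257, 2021.

\bibitem{IK} A. Iarrobino and V. Kanev.
\emph{Power Sums, Gorenstein Algebras, and Determinantal Loci}.
Lecture Notes in Mathematics 1721. Springer, 1999.

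\bibitem{KW} G. Kalai and A. Wigderson.
Neighborly embedded manifolds.
\emph{Discrete Comput. Geom.}, 40(3):319--324, 2008.

\bibitem{KR} B. Kurmanbek and E. Robeva.
Multivariate super-resolution without separation.
\emph{Inf. Inference}, 12, 2023.

\bibitem{PKP} C. Poon, N. Keriven, and G. Peyr\'e.
The geometry of off-the-grid compressed sensing.
\emph{Found. Comput. Math.}, 23:241--327, 2023.

\bibitem{PP} C. Poon and G. Peyr\'e.
Multidimensional sparse super-resolution.
\emph{SIAM J. Math. Anal.}, 51(1):1--44, 2019.

\bibitem{SRR} G. Schiebinger, E. Robeva, and B. Recht.
Superresolution without separation. \emph{Inf. Inference}, 7(1):1--30, 2018.

\bibitem{TBSR} G. Tang, B. N. Bhaskar, P. Shah, and B. Recht.
Compressed sensing off the grid.
\emph{IEEE Trans. Inform. Theory}, 59(11):7465--7490, 2013.

\bibitem{Vas} V. A. Vassiliev.
On $r$-neighbourly submanifolds in $\R^N$.
\emph{Topol. Methods Nonlinear Anal.}, 11(2):273--281, 1998.

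\bibitem{War} H. E. Warren.
Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\end{thebibliography}

\end{document}
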